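# Convergence and chaos in ALOHA medium access games under symmetric altruism

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study slotted ALOHA on one collision channel. Each player maximizes its own strictly concave net utility plus $\theta$ times those of the others, and all players move at the same speed toward their best responses. We prove that convergence to the set of Nash equilibria is guaranteed, for all numbers of players and all utilities, if and only if $\theta=0$ (selfishness) or $\theta=1$ (full cooperation). It can fail with four players when $0<\theta<1/3$, and also under pure altruism. For every finite $\theta\notin\{0,1\}$ much more is true. With enough players and suitable utilities, the dynamics approximately reproduce any vector field on a trapping region, for all time and from an open set of initial plays. In particular, they can be robustly chaotic. For general $\theta$, the construction holds one player at the minimum transmission probability. If instead the weight $\alpha\in(0,1)$ that players give themselves is fixed, the same is achieved by many players with interior plays and nearly identical logarithmic utilities.

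## I. Introduction

When users of a random access channel choose their own transmission probabilities, performance depends on where their adjustments lead. For any number of selfish users of slotted ALOHA, Jin and Kesidis [2], [3] found a Lyapunov function for the continuous-time best-response (Jacobi) dynamics.

Kesidis, Jin, Azad and Altman [1] asked what changes when users also value one another's utilities. They showed that the interior Nash equilibrium points (NEPs) of the selfish game survive, but that their stability may change. For two purely altruistic players they gave a Lyapunov function. For partial altruism they determined local stability numerically, and found a Lyapunov function only for a modified update rule. Later work treats conditional altruism [4] and selfish players on interference graphs [5]. Two players with scalar strategies and continuous best responses always converge [6], [7, Theorem 3.1]. To our knowledge, the corresponding question for more altruistic ALOHA players has been open.

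One might expect convergence. The game has a Lyapunov function under selfishness and under full cooperation, and a partially altruistic objective is a combination of those two objectives. Moreover, every player has the same degree of altruism and sees the same channel. We show that the expectation is false.

- Selfishness and full cooperation are the only levels of altruism at which convergence is guaranteed (Theorem 1). In particular, the two-player Lyapunov function of [1] has no general analogue for four players.
- At every other level, except possibly pure altruism, suitable games approximately reproduce any vector field on a trapping region (Theorem 2). Some of these games are chaotic (Corollary 1).

Arbitrary dynamics are known to occur in other classes of games. See Corchón and Mas-Colell [6] for best-reply and gradient dynamics in oligopoly, and Andrade, Frongillo and Piliouras [8] for replicator dynamics in matrix games. Ghosh [7] constructs attracting cycles in contests and congestion games. In our setting the interaction is fixed by the collision channel, the speeds are equal, and the only functional freedom is one concave function of one variable per player.

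The closest work in technique is that of Fiedler and Poláčik [9] on parabolic equations with a nonlocal term. From them we take the plan of placing many eigenvalues on the imaginary axis by a rank-one coupling, and then prescribing the nonlinear terms of the reduced equation. We also use classical averaging [11] and elimination of fast variables [12]. The forms needed are proved below.

Section II defines the game and states the results. Section III shows that scalar units sharing a single signal can simulate any vector field. Section IV finds such units inside the ALOHA game and proves the theorems. Section V discusses their scope, and Section VI is a summary.

## II. Altruistic ALOHA games

### A. The game and its Jacobi dynamics

Each of $N\ge2$ players chooses a transmission probability $q_i\in[q_{\min},q_{\max}]\subset(0,1)$ and obtains throughput
$$\gamma_i=q_i\prod_{j\ne i}(1-q_j).$$
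Its net utility $V_i$ is smooth on $[0,1]$, with $V_i''<0$ and $V_i'(0)>0$. Any such function has the form $U_i(\gamma)-M\gamma$ of [1], with $U_i$ increasing and $M$ a sufficiently large common price. Under symmetric altruism, player $i$ maximizes
$$\Pi_i=\alpha V_i(\gamma_i)+\beta\sum_{j\ne i}V_j(\gamma_j),\qquad \beta=\frac{1-\alpha}{N-1},\quad \alpha\in[0,1].\tag{1}$$
A *game* is a choice of $N$, $\alpha$, the strategy interval and the utilities. Its *altruism ratio* is $\theta=\beta/\alpha\in[0,\infty]$. The values $0$, $1$ and $\infty$ correspond to selfishness, full cooperation and pure altruism.

Since $\partial^2\Pi_i/\partial q_i^2<0$, the best response $Q_i(q)\in[q_{\min},q_{\max}]$ is unique and locally Lipschitz on $(0,1)^N$. The Jacobi dynamics are
$$\dot q=Q(q)-q.\tag{2}$$
The box $\mathcal Q=[q_{\min},q_{\max}]^N$ is forward invariant, and the stationary points are the NEPs. A *strict Lyapunov function* is a continuous function on $\mathcal Q$ that strictly decreases along nonstationary trajectories.

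### B. Selfish and fully cooperative games

The following claim is known [2], [3], [10].

*Claim 1:* If $\theta\in\{0,1\}$, there is a strict Lyapunov function, and every trajectory in $\mathcal Q$ approaches the set of NEPs.

*Proof:* For $\theta=0$, let $y_i>0$ maximize $V_i$. Then $Q_i$ is $F_i=y_i/\prod_{j\ne i}(1-q_j)$, clipped to the strategy interval. The function
$$\Lambda=-\prod_i\frac{y_i}{1-q_i}+\sum_i\Big(\frac{q_i}{1-q_i}+\log(1-q_i)\Big)\prod_{j\ne i}y_j$$
has $\partial_i\Lambda=(q_i-F_i)(1-q_i)^{-2}\prod_{j\ne i}y_j$. Hence $\partial_i\Lambda\cdot\dot q_i<0$ whenever $\dot q_i\neq0$. For $\theta=1$, the same holds for $\Lambda=-\sum_jV_j(\gamma_j)$, by concavity in each $q_i$. LaSalle's principle gives the conclusion. □

### C. Main results

**Theorem 1.** *Let $\theta\in[0,\infty]$. The following are equivalent:*

1. *$\theta\in\{0,1\}$.*
2. *Every game with ratio $\theta$ has a strict Lyapunov function.*
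3. *In every game with ratio $\theta$, every trajectory in $\mathcal Q$ approaches the set of NEPs.*

*For every other $\theta$, some game has a nonempty, relatively open, forward-invariant subset of $\mathcal Q$ whose closure contains no NEP. Four players suffice if $0<\theta<1/3$ or $\theta=\infty$.*

Let $B\subset\mathbb R^d$ be a bounded open set with smooth boundary. Let $X$ be a continuous vector field on $\mathbb R^d$ that points strictly into $B$ along $\partial B$, and let $\delta>0$. A game *tracks* $(X,B,\delta)$ if there are

- a relatively open, forward-invariant set $\Omega\subset\mathcal Q$,
- a smooth map $\pi$ of $\Omega$ onto $B$ with a continuous right inverse, and
- a constant $c>0$,

such that every trajectory starting in $\Omega$ satisfies
$$\Big|\,c\,\frac{d}{dt}\pi(q(t))-X\big(\pi(q(t))\big)\Big|\le\delta\qquad\text{for all }t\ge0.\tag{3}$$

**Theorem 2.** *Let $(X,B,\delta)$ be as above.*

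*(a) There is $N_0$ such that, for all $N\ge N_0$ and all $\alpha\in(2/N,1)$, some $N$-player game with self-weight $\alpha$ tracks $(X,B,\delta)$. The set $\Omega$ lies in the interior of $\mathcal Q$. All the utilities are within $\delta$, in $C^2[0,1]$, of a single function $\gamma_\circ\log(1+\gamma/\gamma_\circ)$.*

*(b) For every $\theta\in(0,\infty)\setminus\{1\}$, some game with ratio $\theta$ tracks $(X,B,\delta)$. On $\Omega$, one player's best response is $q_{\min}$.*

*In both cases, tracking persists under all sufficiently small changes of the utilities (in $C^2$) and of the weights in (1), including asymmetric changes.*

**Corollary 1.** *For every $\theta\in(0,\infty)\setminus\{1\}$, and also for every $\alpha\in(0,1)$, there is a game whose Jacobi dynamics have positive topological entropy. This persists under the same small changes.*

## III. Scalar units sharing one signal

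### A. Simulation

We use a notion of approximation that is valid for all time and can be composed.

Let $X$ be a continuous vector field on an open set $O\subset\mathbb R^d$. A family $\mathcal Z$ of continuous vector fields *simulates* $X$ if the following holds for every open $W$ with compact closure in $O$ and every $\delta>0$. There are $Z\in\mathcal Z$, an open set $\Omega$ with compact closure in the domain of $Z$, a smooth map $\pi$ defined near $\overline\Omega$, and constants $c,\eta>0$ such that:

- **(S1)** $\pi(\Omega)=W$, and $\pi$ has a continuous right inverse $\iota:W\to\Omega$.
- **(S2)** $|c\,D\pi\,Z-X\circ\pi|\le\delta$ on $\overline\Omega$.
- **(S3)** Let $v:[0,T]\to\overline\Omega$ be $C^1$, with $T>0$ and $|\dot v-Z(v)|\le\eta$. If $v(t)\in\Omega$ for $t<T$ and $\pi(v(T))\in W$, then $v(T)\in\Omega$.

Thus approximate trajectories can leave $\Omega$ only when their images leave $W$. If members of $\mathcal Z$ converge locally uniformly to $X$, after changes of coordinates and of time unit, then $\mathcal Z$ simulates $X$.

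*Claim 2:*

(a) If $\mathcal Y$ simulates $X$, and $\mathcal Z$ simulates every member of $\mathcal Y$, then $\mathcal Z$ simulates $X$.

(b) Suppose that, as $\varepsilon\to0$, members of $\mathcal Z$ take the form
$$\dot y=\varepsilon\big(R(y,z,\vartheta)+o(1)\big),\qquad \dot z=\lambda_\varepsilon\big(Lz+o(1)\big)\tag{4}$$
in coordinates $(y,z,\vartheta)\in O\times\mathbb R^l\times S^1$. Here $\lambda_\varepsilon>0$, all eigenvalues of $L$ have negative real part, and $R$ is continuous with $R(y,0,\vartheta)=X(y)$. The coordinates may depend on $\varepsilon$ and must cover any given compact set for small $\varepsilon$. The errors are uniform on compact sets, and the angle $\vartheta$ may be absent. Then $\mathcal Z$ simulates $X$.

(c) A field in coordinates $(y,z)$ that satisfies $z\cdot\dot z<0$ for $z\ne0$ simulates its restriction to $z=0$.

(d) Suppose $X$ points strictly into $W$ along a smooth boundary, and $\delta$ is small. Then $\Omega$ is forward invariant for every field sufficiently close to $Z$ on $\overline\Omega$.

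*Proof:* (a) Take data $(Y,\Omega,\pi,c,\eta)$ for $(X,W,\delta/2)$. Then take data $(Z,\Omega',\pi',c',\eta')$ for $(Y,\Omega,\delta')$. Use $\Omega'$, $\pi\circ\pi'$ and $cc'$. For small $\delta'$, (S1) and (S2) hold. Shrink $\delta'$ and $\eta'$ until $\delta'+c'\eta'\sup|D\pi'|\le\eta$. Then $\pi'$ maps $\eta'$-approximate trajectories of $Z$, after rescaling time, to $\eta$-approximate trajectories of $Y$. Applying (S3) twice gives (S3).

(b) Let $P$ be the positive definite solution of $PL+L^{\rm T}P=-I$. Put $\Omega=\{y\in W,\ z^{\rm T}Pz<r^2\}$, $\pi=y$ and $c=1/\varepsilon$. Choose $r$ so that $|R-X|\le\delta/2$ on $\overline\Omega$. For small $\varepsilon$, (S2) holds and $z^{\rm T}Pz$ has negative derivative wherever it equals $r^2$. The latter remains true for $\eta$-approximate trajectories if $\eta$ is small, which gives (S3).

(c) Argue in the same way with $\Omega=W\times\{|z|<r\}$.

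(d) By (S2), the image of a trajectory has strictly inward velocity on $\partial W$, so it cannot reach $\partial W$ from inside. Now apply (S3). □

*Claim 3:* Polynomial vector fields of degree at most two, in all dimensions, simulate every continuous vector field.

*Proof:* By the Weierstrass theorem it suffices to treat a polynomial field. We add fast variables, a standard device in chemical kinetics. In a monomial of degree at least three, replace a factor $y_ay_b$ by a new variable $y_0$ obeying $\dot y_0=-(y_0-y_ay_b)/\varepsilon$. Multiply the field by $\varepsilon$ and put $z=y_0-y_ay_b$. This gives the form (4), so the new fields simulate the old one. Each such step lowers the sum of $\max(\deg-2,0)$ over all monomials. Induction and Claim 2(a) finish the proof. □

### B. Bus systems

Let $k_1,\dots,k_n$ be nonzero reals with sum $1$, and let $f_1,\dots,f_n$ be smooth functions on $\mathbb R$. The corresponding *bus system* with $n$ units is
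$$\dot v_j=f_j(v_j)-\sum_{l=1}^nk_lf_l(v_l)\qquad\text{on the invariant hyperplane }k\cdot v=0.\tag{5}$$
Every unit receives the same scalar signal. Simulation concerns compact sets only, so the $f_j$ may be cut off to have compact support whenever this is convenient.

For example, take $k=(1,1,-1)$, $f_1(v)=v$, $f_2(v)=-v$ and $f_3(v)=(v-v^3/3)/2$. With $s=v_3$ and $r=v_2-v_1$, system (5) is the van der Pol oscillator
$$\dot s=r+s-s^3/3,\qquad \dot r=-s.\tag{6}$$

*Claim 4:* For each $d$ there is $n_0$ such that, for every $n\ge n_0$, the bus systems with $n$ units simulate every polynomial field $X$ of degree at most two on $\mathbb R^d$.

*Proof:* We carry the $d$ variables on separate frequencies of the shared signal, with one more frequency serving as a clock. Put
$$\omega_l=30d\cdot7^{l-1},\qquad \mathcal D=\{\pm\omega_1,\dots,\pm\omega_d\},\qquad \mathcal F=\mathcal D\cup\{\pm1\}.$$

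*Step 1: the linear part.* Take distinct numbers $s_1,\dots,s_n>0$, to be chosen in Step 2, with $n\ge2d+3$. Define $k_j$ by
$$\sum_j\frac{k_j}{\xi-s_j}=\frac{\chi(\xi)}{\prod_j(\xi-s_j)},\qquad \chi(\xi)=(\xi+1)^{n-2d-3}\prod_{\nu\in\mathcal F}(\xi-\mathrm i\nu).$$
The $k_j$ are real and nonzero, and they sum to $1$. Let $f_j(v)=s_jv+\varepsilon\phi_j(v)$ and $S=\operatorname{diag}(s_j)$.

At $\varepsilon=0$, the matrix of (5) is $S-\mathbf 1k^{\rm T}S$. By the rank-one determinant formula, its characteristic polynomial is $\xi\chi(\xi)$. Its range lies in the hyperplane, so its characteristic polynomial there is $\chi$.

For $\nu\in\mathcal F$, the simple eigenvalue $\mathrm i\nu$ has right eigenvector $r^\nu_j=1/(\mathrm i\nu-s_j)$. On the hyperplane it has left eigenvector $(k_jr_j^\nu)_j$, which annihilates $\mathbf 1$. Write $v=\sum_\nu z_\nu r^\nu+v^{\rm s}$, where $z_{-\nu}=\bar z_\nu$ and $v^{\rm s}$ lies in the stable subspace. Then
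$$\dot z_\omega=\mathrm i\omega z_\omega+\frac{\varepsilon}{n_\omega}\sum_jk_jr_j^\omega\phi_j(v_j),\qquad n_\omega=\sum_jk_j(r_j^\omega)^2\ne0.\tag{7}$$

*Step 2: prescribing resonant terms.* Take $k_j\phi_j(v)=\sum_{\ell\le3\omega_d+2}t_{j\ell}v^\ell$ with real $t_{j\ell}$. For a multiset $A$ of $\ell$ elements of $\mathcal F$, write $z^A=\prod_{\nu\in A}z_\nu$. At $v^{\rm s}=0$, the coefficient of $\varepsilon z^A$ in the last term of (7) is a nonzero constant times
$$\sum_jt_{j\ell}F_{\omega,A}(s_j),\qquad F_{\omega,A}(s)=\frac1{\mathrm i\omega-s}\prod_{\nu\in A}\frac1{\mathrm i\nu-s}.\tag{8}$$

Call $(\omega,A)$ *resonant* if the elements of $A$ sum to $\omega$. Call a resonant pair *controlled* if

- $\omega\in\mathcal D$ and $A$ has at most two entries in $\mathcal D$, or
- $\omega=\pm1$ and $A$ has at most one entry in $\mathcal D$.

The Appendix shows that, for each $\ell$, the functions $F_{\omega,A}$ of the controlled pairs are linearly independent over $\mathbb C$. So for all $n$ beyond some $n_0(d)$, we can choose the $s_j$ to make the matrices $(F_{\omega,A}(s_j))$ have full row rank for all $\ell\le3\omega_d+2$.

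We can therefore give the controlled coefficients any values that are symmetric under complex conjugation. Taking real parts gives real $t_{j\ell}$, which can be chosen to depend linearly on the prescribed values.

*Step 3: averaging.* A nonresonant term $\varepsilon Cz^A$ in (7) is removed by replacing $z_\omega$ with
$$z_\omega-\frac{\varepsilon Cz^A}{\mathrm i\big(\sum A-\omega\big)}.$$
The other changes this makes are $O(\varepsilon^2)$. Remove all such terms, and introduce a parameter $\varrho\in(0,1]$ and coordinates
$$z_1=re^{\mathrm i\vartheta},\qquad z_{\omega_l}=\varrho Y_le^{\mathrm i\omega_l\vartheta}.$$
The linear rotation does not move $(r,Y)$, and the resonant terms give a field in $(r,Y)$ that is independent of $\vartheta$. Apply Claim 2(b) with $y=(r,Y)$ and $z=v^{\rm s}$. As $\varepsilon\to0$, the bus systems simulate this *averaged field* on $(0,\infty)\times\mathbb C^d$.

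*Step 4: choice of coefficients.* In the equation for $z_1$, prescribe $z_1-z_1^2z_{-1}$. For the equation for $z_{\omega_l}$, expand
$$\varrho X_l(\operatorname{Re}Y)+(\bar Y_l-Y_l)/2$$
into monomials $CY^J$. Here $J$ is a multiset in $\mathcal D$ with $|J|\le2$, and $\omega_l,-\omega_l$ stand for $Y_l,\bar Y_l$. For each monomial put $\sigma=\omega_l-\sum J$, and prescribe the term
$$C\varrho^{1-|J|}z^Jz_{\pm1}^{|\sigma|},$$
where the sign is that of $\sigma$. Prescribe the conjugate terms in the conjugate equations, and set all other controlled coefficients to zero.

These coefficients stay bounded as $\varrho\to0$, and hence so do the uncontrolled ones. The uncontrolled terms are therefore $O(\varrho^2)$ in the equation for $z_1$ and $O(\varrho^3)$ in those for the $z_{\omega_l}$. In particular, the averaged equations give $\dot\vartheta=O(\varrho^2)$. With $r=1+\varrho\tilde r$, the averaged field is
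$$\dot{\tilde r}=-2\tilde r+O(\varrho),\qquad \dot Y_l=-\mathrm i\operatorname{Im}Y_l+\varrho\big(X_l(\operatorname{Re}Y)+\omega_l\tilde r\,\bar Y_l\big)+O(\varrho^2).$$
This has the form (4), with $y=\operatorname{Re}Y$, $z=(\tilde r,\operatorname{Im}Y)$ and small parameter $\varrho$. So the averaged fields simulate $X$, and Claim 2(a) completes the proof. □

## IV. $N$-player ALOHA game with symmetric altruism

### A. Magnifying the game near a NEP

Let $\theta>0$, and put
$$u_j=-\log(1-q_j),\qquad x_j=\frac{q_j}{1-q_j},\qquad G=\sum_ju_j,$$
so that $\gamma_j=x_je^{-G}$. Define
$$p_j=\frac{\beta x_j}{\alpha+\beta x_j},\qquad h_j=(\alpha+\beta x_j)V_j'(\gamma_j).$$
Differentiating (1) gives
$$e^{G}\,\frac{\partial\Pi_i}{\partial u_i}=h_i-\sum_jp_jh_j=:g_i.\tag{9}$$
Also $\partial p_j/\partial u_j=p_j(1-p_j)/q_j=:\rho_j$. If $\theta=\infty$, then $p_j=1$ and $\rho_j=0$. Otherwise $p_j$ can take any value in $(0,1)$, and $\rho_j=\rho(p_j)$, where
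$$\rho(p)=(1-p)\big(\theta+(1-\theta)p\big).\tag{10}$$
The graph of $\rho$ is a parabola, which degenerates to a line exactly when $\theta=1$. Both constructions for finite $\theta$ exploit its curvature.

Fix a base play $q^*$. All players are *free*, meaning that $q_j^*$ is interior, except possibly one *pinned* player $0$ with $q_0^*=q_{\min}$. From now on, $q_j$, $p_j$ and $\rho_j$ used as coefficients denote their values at $q^*$.

For each free player, choose a number $e_j$ with $a_j:=p_j+q_je_j>0$. Then choose a utility satisfying
$$h_j=1,\qquad -\gamma_jV_j''/V_j'=a_j\qquad\text{at }q^*.$$
We require $\sum_jp_jh_j=1$ at $q^*$, where the sum includes the pinned player, and $h_0<1$ if that player is present. By (9), $q^*$ is then a NEP, and $Q_0=q_{\min}$ near $q^*$. The number $\kappa_0=-\beta x_0\gamma_0V_0''$ at $q^*$ can be given any positive value. If no player is pinned, put $\kappa_0=0$.

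Next take smooth, compactly supported functions $\varphi_j$ with $q_j|\varphi_j'|<a_j$. For each free player, add to $V_j'(\gamma)$ the term
$$V_j'(\gamma_j^*)\,\mu\,\varphi_j\Big(\frac{q_j(\gamma/\gamma_j^*-1)}{\mu}\Big).\tag{11}$$
For small $\mu$ the utilities remain admissible. For a vector $v$ indexed by the free players, put $\Gamma=\sum_jv_j$ and
$$\hat g_i(v)=-e_iv_i+a_i\Gamma+\varphi_i(v_i-q_i\Gamma)-w,\qquad w=\kappa\Gamma-\sum_jb_jv_j+\sum_jp_j\varphi_j(v_j-q_j\Gamma).\tag{12}$$
Here $b_j=p_je_j-\rho_j$ and $\kappa=\kappa_0+\sum_jp_ja_j$, with all sums over free players. Direct differentiation gives
$$-\partial_i\hat g_i=(1-p_i)(q_i^{-1}-1)(a_i-q_i\varphi_i')+\sum_{j\ne i}p_j(a_j-q_j\varphi_j')+\kappa_0,\tag{13}$$
which is bounded below by a positive constant. So there is a unique $\Delta_i(v)$ with $\hat g_i(v+\Delta_i\mathbf 1_i)=0$, where $\mathbf 1_i$ is the $i$th unit vector.

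*Claim 5:* As $\mu\to0$, the Jacobi fields (2) of these games simulate $\dot v=\Delta(v)$. The right inverse $\iota$ takes values in $\mathcal Q$.

*Proof:* Put $u=u^*+\mu v$, and for the moment include $v_0$ in $\Gamma$. We have
$$\log(\gamma_j/\gamma_j^*)=\mu(v_j/q_j-\Gamma)+O(\mu^2),\qquad \frac{\partial}{\partial u_j}\log(\alpha+\beta x_j)=\frac{p_j}{q_j}.$$
For free players it follows that
$$h_j=1+\mu\big(-e_jv_j+a_j\Gamma+\varphi_j(v_j-q_j\Gamma)\big)+O(\mu^2).$$
The first-order change of $p_0h_0$ is $\mu(\kappa_0\Gamma+\text{const}\cdot v_0)$. By (9), $g_i/\mu$ converges locally uniformly to (12), with an extra multiple of $v_0$ in $w$.

Since $\Pi_i$ is concave in $q_i$, a zero of $g_i$ along the $i$th coordinate is the best response. By (13), this zero lies at $u_i+\mu\Delta_i+o(\mu)$. Hence (2) converges locally uniformly to $\dot v_i=\Delta_i$ for the free players and $\dot v_0=-v_0$ for the pinned one. Claim 2(c) removes $v_0$, with a right inverse lying in $\{v_0=0\}$. □

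### B. Nearly identical players

*Claim 6:* Let $N=n+1$ and $2/N<\alpha<1$. The $N$-player games with self-weight $\alpha$ simulate every bus system with $n$ units, on sets $\Omega$ interior to $\mathcal Q$. The utilities can be taken arbitrarily $C^2$-close to a common function $\gamma_\circ\log(1+\gamma/\gamma_\circ)$.

*Proof:* The assumption on $\alpha$ says that $0<\theta<(n-1)/(2n)$. Put $\bar p=(1-2\theta)/(1-\theta)$. By (10),
$$\rho(p)-\rho(p')=(1-\theta)(p-p')(\bar p-p-p').\tag{14}$$
Given the bus system (5) and a small $\tau>0$, choose
$$p_*=\frac{1-\bar p+\tau}{n-1},\qquad p_j=p_*-\tau k_j\quad(j\le n),\qquad p_N=\bar p-p_*.$$
These numbers sum to $1$. The bound on $\theta$ gives $0<p_*<p_N$, also at $\tau=0$.

No player is pinned. Give all players the utility with $V'(\gamma)=1/(\alpha+\beta e^{G^*}\gamma)$. Up to a common factor, which does not affect (2), this is a logarithm of the stated form. It has $h_j=1$, $a_j=p_j$ and $e_j=0$. Take $\varphi_j=\varepsilon f_j$, with $f_N=0$. The perturbation (11) changes the utilities by $O(\varepsilon)$ in $C^2$.

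At $\varepsilon=0$ we have $\hat g=-Hv$, where $H_{ij}=\kappa-p_i+\rho_j$. Let $D$ be the diagonal part of $H$; its entries $D_i$ are positive by (13). Then
$$\Delta(v)=-D^{-1}Hv+\varepsilon R(v)+O(\varepsilon^2),$$
where $R$ is continuous. On $\ker H$ we will have $\Gamma=0$, and there $D_iR_i=f_i(v_i)-\sum_jp_jf_j(v_j)$.

The matrix $D^{-1}H$ has rank at most two and trace $N$. By (14), the sum of its principal $2\times2$ minors is
$$\sum_{i<j}\frac{(p_i-p_j)(\rho_i-\rho_j)}{D_iD_j}=(1-\theta)\sum_{i<j}\frac{(p_i-p_j)^2(\bar p-p_i-p_j)}{D_iD_j}.$$
Pairs with $i,j\le n$ contribute $O(\tau^2)$. For the other pairs, $\bar p-p_j-p_N=\tau k_j$. As $\tau\to0$, the entries $D_1,\dots,D_n$ have a common limit $D_*$. Since $\sum k_j=1$, the sum of minors equals
$$\frac{(1-\theta)(p_N-p_*)^2}{D_*D_N}\,\tau+O(\tau^2)>0.$$
So $-D^{-1}H$ has rank two, and its two nonzero eigenvalues have negative real part. Its range is spanned by $D^{-1}\mathbf 1$ and $D^{-1}p$. Its kernel is $\{\sum v_j=\sum\rho_jv_j=0\}$, which by (14) is
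$$\sum_{j\le N}v_j=0,\qquad \sum_{j\le n}k_j(p_N-p_j)v_j=0.\tag{15}$$

Apply Claim 2(b), with $y$ in the kernel and $z$ in the range. As $\varepsilon\to0$, the fields $\Delta$ simulate the following field on the subspace (15):
$$D_i\dot v_i=f_i(v_i)+w_1+w_2(p_i-p_*).$$
The multipliers $w_1,w_2$ are determined by requiring $\dot v$ to satisfy (15).

Now let $\tau\to0$. In the limit, the second condition gives $w_1=-\sum k_jf_j(v_j)$. The first then determines $w_2$, because $p_N\ne p_*$. Thus the linear system for the multipliers stays nonsingular, and $w_2(p_j-p_*)\to0$ for $j\le n$. In the coordinates $v_1,\dots,v_{n-1}$, the field converges locally uniformly to (5) divided by $D_*$. Claims 5 and 2(a) finish the proof. □

### C. Arbitrary altruism ratio

*Claim 7:* For every $\theta\in(0,\infty)\setminus\{1\}$, the games with ratio $\theta$ and one pinned player simulate every bus system.

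*Proof:* We first simulate the systems
$$\dot\xi_j=f_j(\xi_j)+\zeta\quad(j\le n),\qquad \dot\zeta=-\lambda\zeta-\sum_jc_j\xi_j,\tag{16}$$
for arbitrary $f_j$, $\lambda$ and nonzero $c_j$.

*Step 1: the players.* There are two groups, labelled $+$ and $-$, of $m$ identical players each. They have $p_+=3/4$, $p_-=1/4$, $e_\pm=e>0$ and $\varphi_\pm=0$. Write $a_\pm=\bar a\pm\hat a$ and $b_\pm=\bar b\pm\hat b$. As $e\to0$, (10) gives
$$\bar a\to\frac12,\qquad \hat a\to\frac14,\qquad \hat b\to\frac\theta4,\qquad \rho(\bar a)+\bar b\to\frac{1-\theta}{16}.$$
Since $\theta\notin\{0,1\}$, we can fix $e$ so small that
$$0<\bar a<1,\qquad \rho(\bar a)+\bar b\ne0,\qquad K_0:=\frac{2\hat a\hat b}e>p_+a_++p_-a_-.\tag{17}$$

Put $\varepsilon=m^{-1/2}$. Add $n$ further free players with $p_j\ne\bar a$, $e_j=0$ and $\varphi_j=\varepsilon\tilde f_j$, where the $\tilde f_j$ have compact support. From here on, sums over $j$ refer to these $n$ players.

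Finally add a pinned player with $p_0h_0=1-m-\sum_jp_j<0$. For large $m$, (17) allows us to choose $\kappa_0>0$ so that
$$\kappa=mK,\qquad K=\frac{2\hat a\hat b}{e-\lambda\varepsilon}.$$

*Step 2: the groups synchronize.* For a member $i$ of a group, $\hat g_i(v+t\mathbf 1_i)$ equals $-ev_i$ plus a decreasing function of $t$ common to the whole group. So within a group, $v_i>v_{i'}$ implies $\Delta_i<\Delta_{i'}$. The sum of squared deviations from the group means therefore has negative derivative unless it is zero. By Claim 2(c), we may restrict to states in which the two groups have common values $v_\pm=y\pm\varepsilon\zeta$.

*Step 3: large groups.* On these states $\Gamma=2my+\sum_jv_j$, and (12) becomes
$$w=(mK-\bar b)\Gamma-\frac{2\hat b}{\varepsilon}\zeta-\sum_j(b_j-\bar b)v_j+\varepsilon\sum_jp_j\tilde f_j(v_j-q_j\Gamma).\tag{18}$$
As a function of $\Gamma$, this has slope $mK+O(1)$. So $\hat w=w/\varepsilon$, $\zeta$ and $v_1,\dots,v_n$ are global coordinates. On compact sets of these coordinates, $y=O(\varepsilon^2)$ and
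$$K\Gamma=2\hat b\,\varepsilon\zeta+\varepsilon^2\sum_j(b_j-\bar b)v_j+O(\varepsilon^3).\tag{19}$$
Consequently every $\hat g_i$ is $O(\varepsilon)$. By (13), $-\partial_i\hat g_i=mK+O(1)$ everywhere. After multiplying the field $\Delta$ by $mK$, we therefore have $\dot v_i=\hat g_i+O(\varepsilon^3)$.

Put $C=2\hat b/K_0$ and $z=\hat w-\bar aC\zeta$. We have
$$\hat g_\pm=-e(y\pm\varepsilon\zeta)+a_\pm\Gamma-\varepsilon\hat w,\qquad \frac{2\hat a\hat b}{K}-e=-\lambda\varepsilon.$$
Together with (19), this gives
$$
\begin{aligned}
\dot v_j&=\varepsilon\big(\tilde f_j(v_j)+C(p_j-\bar a)\zeta-z+O(\varepsilon)\big),\\
\dot\zeta&=\varepsilon\Big(-\lambda\zeta+\frac{\hat a}{K_0}\sum_j(b_j-\bar b)v_j+O(\varepsilon)\Big),\\
\dot y&=-\varepsilon\big(z+O(\varepsilon)\big).
\end{aligned}
$$
Hence $\dot\Gamma=-2\varepsilon^{-1}(z+O(\varepsilon))$. Differentiating (18) gives $\dot z=-2K\varepsilon^{-4}(z+O(\varepsilon))$. By Claim 2(b), we may set $z=0$ in the equations for $v_j$ and $\zeta$.

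Recall that $b_j=-\rho(p_j)$, and put $v_j=C(p_j-\bar a)\xi_j$. We obtain (16) with arbitrary $f_j$ and $\lambda$, and with
$$c_j=\frac e{K_0}\,(p_j-\bar a)\big(\rho(p_j)+\bar b\big).$$
By (17), this expression has a simple zero at $p_j=\bar a$. So $c_j$ can be any sufficiently small nonzero number, *of either sign*. Multiplying the field by $T$ and replacing $\zeta$ by $T\zeta$ changes $(f_j,\lambda,c_j)$ to $(Tf_j,T\lambda,T^2c_j)$. Thus every system (16) is simulated.

*Step 4: from (16) to (5).* With a new small parameter $\varepsilon$, take $\lambda=1/\varepsilon$ and $c_j=k_j/\varepsilon^2$. Write $f(y)=(f_j(y_j))_j$, and use the coordinates
$$y=\xi-(k\cdot\xi)\mathbf 1,\qquad z_1=\frac{k\cdot\xi}{\varepsilon}-k\cdot f(y),\qquad z_2=\zeta+k\cdot f(y).$$
After multiplication by $\varepsilon$, the field is
$$\dot y=\varepsilon\big(f(y)-(k\cdot f(y))\mathbf 1+O(\varepsilon)\big),\qquad \dot z_1=z_2+O(\varepsilon),\qquad \dot z_2=-z_1-z_2+O(\varepsilon).$$
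By Claim 2(b), these systems simulate (5). Claims 5 and 2(a) complete the proof. □

### D. Purely altruistic game ($\alpha=0$)

*Claim 8:* Some purely altruistic four-player game has a nonempty, relatively open, forward-invariant subset of $\mathcal Q$ whose closure contains no NEP.

*Proof:* Here $p_j=1$ and $\rho_j=0$. Take a pinned player with $h_0=-2$ and $\kappa_0=1$, and three free players with
$$e_1=e_2=0,\quad \varphi_1=6f_1,\quad \varphi_2=6f_2,\qquad q_3=\tfrac14,\quad e_3=12,\quad \varphi_3=0.$$
Then $a_1=a_2=1$ and $a_3=4$. Let $q_1,q_2\to0$, keeping $q_{\min}$ below them. The condition $q_j|\varphi_j'|<a_j$ eventually holds, and $\Delta$ converges locally uniformly to
$$
\begin{aligned}
\dot v_1&=-\Gamma+2v_3-f_2(v_2),\\
\dot v_2&=-\Gamma+2v_3-f_1(v_1),\\
\dot v_3&=-\Gamma-2f_1(v_1)-2f_2(v_2).
\end{aligned}\tag{20}
$$
So purely altruistic four-player games simulate (20) for all smooth $f_1,f_2$.

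For $f_j(v)=t_jv$, the characteristic polynomial of (20) is
$$\xi^3+3\xi^2+(4+t_1+t_2-t_1t_2)\xi-2(t_1+t_2)-5t_1t_2.$$
At $t_2=-t_1=\sqrt6$ it equals $(\xi+3)(\xi^2+10)$. Implicit differentiation shows that the root $\mathrm i\sqrt{10}$ has $\operatorname{Re}(\partial\xi/\partial t_1)=-\chi_0$, where $\chi_0=(5+2\sqrt6)/38$. In particular, its eigenvector has a nonzero first component, which we normalize to $1$.

Now take $f_2(v)=\sqrt6\,v$ and $f_1(v)=-\sqrt6\,v-\varepsilon(v-v^3)$. On the center subspace $v_1=z+\bar z$, and the resonant part of $v_1-v_1^3$ is $z(1-3|z|^2)$. Average as in Step 3 of Claim 4. The fields (20) then simulate
$$\dot r=\chi_0\,r(1-3r^2),\qquad r=|z|.$$
This field points into $W=(1/2,2/3)$. The set $\Omega$ of Claim 2(b) is a solid torus, and (20) does not vanish on its closure, because the angle advances at rate $\sqrt{10}+O(\varepsilon)$.

Simulate (20) on this solid torus by a game, with small error. By (S2), the Jacobi field does not vanish on the closure of the resulting set. By Claim 2(a) and (d), that set is forward invariant. It meets $\mathcal Q$ by Claim 5. □

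### E. Proofs of the main results

*Proof of Theorem 2:* We may shrink $\delta$. By Claim 3, some field of degree at most two, in some dimension $d'$, satisfies (S1)–(S3) for $(X,B,\delta/4)$. By Claim 4, bus systems with any number $n\ge n_0(d')$ of units simulate that field.

Claim 6 now supplies the games in (a), with $N_0=n_0(d')+1$, and Claim 7 supplies those in (b). Composing by Claim 2(a), we obtain (S1)–(S3) with error $\delta/2$. Claim 2(d) makes $\Omega$ forward invariant, and we intersect it with $\mathcal Q$.

By strict concavity, best responses depend continuously on the utilities and the weights, uniformly on $\overline\Omega$. Hence forward invariance and (3) survive small changes. □

*Proof of Theorem 1:* Claim 1 shows that statement 1 implies statements 2 and 3.

For $\theta\in(0,\infty)\setminus\{1\}$, let $X$ be the field (6). Let $B$ be an annular trapping region around its attracting limit cycle, and take $\delta<\min_{\overline B}|X|$. In the game given by Theorem 2(b), (S2) shows that (2) has no zero on $\overline\Omega$.

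If $0<\theta<1/3$, then $\alpha>1/2$ for $N=4$. Since (6) is a bus system with three units, Claim 6 gives such a game with four players. Claim 8 covers $\theta=\infty$.

In each case, trajectories in $\Omega$ stay away from the NEPs, so statement 3 fails. A strict Lyapunov function would attain its minimum over the compact forward-invariant set $\overline\Omega$ at a NEP, so statement 2 fails too. □

*Proof of Corollary 1:* We use the usual argument for topological horseshoes [13]. Take a smooth field $X$ on $\mathbb R^3$ that points into a large ball $B$ and contains a suspended Smale horseshoe. Specifically, a transversal planar section contains a square $S=[-1,1]^2$ with two disjoint closed vertical strips $S_0,S_1$. Each strip returns to the section at time $1$, inside $\mathbb R\times(-1,1)$. Its two vertical sides land strictly to the left and strictly to the right of $S$.

Let a game track $(X,B,\delta)$ with $\delta$ small. By Gronwall's inequality, the images under $\pi$ of its trajectories have the same return properties. Their return times are below $2c$, and by transversality they depend continuously on the initial play.

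Call a path in $\Omega$ *crossing* if its image lies in $S$ and joins the two vertical sides. The right inverse of $\pi$ provides one. Every crossing path has a subpath over $S_0$, and another over $S_1$, whose returns are again crossing paths. By nested compactness, every binary sequence is the itinerary of some trajectory in $\Omega$.

If two trajectories stay sufficiently close, then by transversality their corresponding returns are close and lie in the same strip. So there are $2^l$ trajectories that separate pairwise by a fixed distance within time $2cl$. The entropy is therefore at least $(\log2)/(2c)$. Only tracking was used, so the conclusion follows in both cases of Theorem 2 and persists under small changes. □

## V. Discussion

### A. Feasible demands do not prevent chaos

In Section IV-B we have $\theta<1$, so $\sum q_j^*>\sum p_j=1$. The Jacobian determinant of $q\mapsto\gamma$ is a positive multiple of $1-\sum q_j$, so it is nonzero at $q^*$. Some throughput vector $y$, slightly larger than $\gamma^*$ in every coordinate, is therefore attainable.

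Now give up closeness to the logarithm, and bend each $V_j$ beyond $(\gamma_j^*+y_j)/2$ so that it peaks at $y_j$. For small $\mu$, the dynamics on $\Omega$ do not change. The new game has a NEP at which every player receives exactly its demand. Yet from an open set of plays, which can carry chaotic dynamics, the players never approach that NEP.

### B. Scope of the results

The theorems concern what can be guaranteed, and do not describe typical utilities. The constructed motions are slow and of small amplitude. Tracking in the sense of (3) is an approximation and not a conjugacy. In Theorem 2(b), the channel is heavily congested.

Three questions remain open here:

- whether interior plays suffice for every finite $\theta\notin\{0,1\}$;
- whether purely altruistic games can track arbitrary fields;
- whether three players always converge.

## VI. Summary

We determined the levels of symmetric altruism at which the Jacobi dynamics of slotted ALOHA converge for all numbers of players and all strictly concave utilities. They are selfishness and full cooperation. Pure altruism admits persistent oscillation with four players. At every remaining level, suitable games on a single collision channel approximately reproduce any vector field on a trapping region, including chaotic ones. A convergence guarantee for partially altruistic medium access must therefore restrict the utilities, the number of players or the initial plays, or change the update rule.

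## Appendix: Independence of the controlled terms

We prove the assertion used in Step 2 of Claim 4: for fixed $\ell=|A|$, the functions (8) of the controlled pairs are linearly independent. Write $\langle\nu\rangle=\mathrm i\nu-s$, and say that a function has a pole *at $\nu$* if it has one at $s=\mathrm i\nu$. Because the frequencies grow by factors of $7$, a relation $\sum c_l\omega_l=0$ with integers satisfying $\sum|c_l|\le6$ is trivial.

Let $J$ be the part of $A$ lying in $\mathcal D$. Put
$$\sigma=\omega-\sum J\quad\text{if }\omega\in\mathcal D,\qquad \sigma=-\sum J\quad\text{if }\omega=\pm1.$$
Then $\sigma$ is a multiple of $30d$. The resonance condition and $\ell$ determine how often $1$ and $-1$ occur in $A$. With $m_\sigma=\lfloor(\ell+\sigma)/2\rfloor$, we get
$$F_{\omega,A}=\langle1\rangle^{-m_\sigma}\langle-1\rangle^{\sigma-m_\sigma}\tilde F.$$
By parity, the only possibilities are these:

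| $\ell$ | $\omega$ | $J$ | $\tilde F$ |
|---|---|---|---|
| even | in $\mathcal D$ | $\emptyset$ | $1/\langle\omega\rangle$ |
| even | in $\mathcal D$ | $\{\nu,\nu'\}$ | $\langle1\rangle\langle-1\rangle/(\langle\omega\rangle\langle\nu\rangle\langle\nu'\rangle)$ |
| even | $\pm1$ | $\{\nu\}$ | $\langle\mp1\rangle/(\langle\pm1\rangle\langle\nu\rangle)$ |
| odd | in $\mathcal D$ | $\{\nu\}$ | $1/(\langle\omega\rangle\langle\nu\rangle)$ |
| odd | $\pm1$ | $\emptyset$ | $1/\langle\pm1\rangle^2$ |

*Different values of $\sigma$.* Every $\tilde F$ vanishes at infinity. Its denominator divides $\langle1\rangle^2\langle-1\rangle^2\prod_{\nu\in\mathcal D}\langle\nu\rangle^3$, which has degree $6d+4$. So a nonzero linear combination of the $\tilde F$ has order between $-2$ and $6d+4$ at $s=\mathrm i$.

Distinct values of $m_\sigma$ differ by at least $15d>6d+6$. Nonzero contributions from different $\sigma$ therefore have different orders at $s=\mathrm i$, and cannot cancel. It remains to prove that the $\tilde F$ with a fixed $\sigma$ are independent.

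*A fixed value of $\sigma$.* There is at most one term with $\omega=1$, and only it has a pole at $1$. The same holds for $-1$. These terms therefore cannot occur in a linear relation.

For the remaining terms, consider the multiset $\mathcal M=\{\omega\}\cup(-J)$. It has at most three elements, and its sum is $\sigma$. There are three cases.

1. *$\ell$ is odd and $\sigma=0$.* The functions are $\langle\omega\rangle^{-2}$ with distinct $\omega$, and these are independent.

2. *$\ell$ is odd and $\sigma\neq0$, or $\ell$ is even and $\sigma\notin\mathcal D$.* Then $\mathcal M$ contains no pair of opposite elements, so it is determined by $\sigma$. The terms differ only in which element of $\mathcal M$ is $\omega$. The term for $\omega$ has a pole at $\omega$, and its other poles lie in $-\mathcal M$, which is disjoint from $\mathcal M$. So each term has a pole that no other term has.

3. *$\ell$ is even and $\sigma\in\mathcal D$.* The functions are among
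$$\frac{\langle1\rangle\langle-1\rangle}{\langle\omega\rangle^2\langle-\sigma\rangle}\ \ (\omega\in\mathcal D),\qquad \frac{\langle1\rangle\langle-1\rangle}{\langle\sigma\rangle\langle\nu\rangle\langle-\nu\rangle}\ \ (\nu\in\mathcal D,\ 0<\nu\ne|\sigma|),\qquad \frac1{\langle\sigma\rangle}.$$
A function of the first kind is the only one with a multiple pole at its $\omega$, so none of these occurs in a relation. Among the rest, a function of the second kind is the only one with a pole at its $\nu$. The single remaining function is nonzero.

This proves the independence. □
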